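# Refuting Multiple Markov Boundaries: An Exact Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that discover multiple Markov boundaries examine candidate variable sets one at a time, and accept a set when the data do not show that it loses information about the response. We ask whether data can refute the claim that *all* accepted sets are Markov boundaries long before they can refute it for any one set. Suppose that the candidates lose a total of $\varepsilon$ nats. Separate tests then need order $1/\varepsilon$ observations. We prove that for some distributions the joint claim can be refuted with order $\varepsilon^{-1/3}\log^{2/3}(1/\varepsilon)$ observations. No test improves on this order for any distribution, whatever the numbers of variables, values, classes and candidates. When class probabilities are bounded away from zero, we also find the exact limit of the attainable power at level $\alpha$ and sample size $s$:

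$$\Phi\Big(\frac2\pi\cdot\frac{s^{3/2}\varepsilon^{1/2}}{\log s}-z_\alpha\Big).$$

A simple permutation test attains it. Finally, for a response with $K$ classes, the distribution is within $3(K\varepsilon)^{1/4}$ in total variation of one in which every candidate is an exact Markov blanket. This bound is optimal up to an absolute constant.

**Keywords:** Markov boundary discovery, information equivalence, intersection property, conditional independence testing, sample complexity

## 1. Introduction

A Markov boundary is a minimal set of predictors that retains all the information the predictors carry about a response variable $T$ (Pearl, 1988). When the intersection property fails, there can be many such sets. The TIE\* algorithms of Statnikov, Lytkin, Lemeire and Aliferis (2013) find them by generating candidates and passing each through a verification criterion. On 13 real data sets, TIE\* returned an average of 1,993 boundaries.

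Those authors distinguish *intrinsic* multiplicity, which is present in the distribution, from *apparent* multiplicity, which can be caused by limited samples, noise or preprocessing. They list the separation of the two as unresolved (their Section 6.4). No finite sample can confirm intrinsic multiplicity, because arbitrarily little noise destroys it (Wang and Wang, 2020). A sample can only refute it. This suggests the following question.

> Suppose that every candidate is so nearly a Markov boundary that no test of that candidate can reject it. Can the data still show that the candidates are not all Markov boundaries? If so, how soon?

Let $\varepsilon$ be the total information that the candidates lose. We give three answers.

First, joint refutation can come much earlier than separate refutation. Separate tests need order $1/\varepsilon$ observations. A joint test can succeed with order $\varepsilon^{-1/3}\log^{2/3}(1/\varepsilon)$, already when the candidates are two roundings of one measurement.

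Second, this gain is the largest possible. This is our main result. The lower bound holds for every distribution on finite domains, even against tests designed with knowledge of that distribution. For class probabilities bounded away from zero, the upper and lower bounds agree in the leading constant.

Third, for a fixed number of classes, apparent multiplicity is always close to intrinsic multiplicity. The worst-case distance is a fourth root of $\varepsilon$, whereas for a single candidate it is a square root.

Section 2 fixes the definitions and Section 3 reviews earlier work. Section 4 presents the joint test and determines the best attainable power. Section 5 treats the distance to intrinsic multiplicity, and Section 6 discusses the findings and their limits. The proofs are collected in Appendix A.

## 2. Background and Theory

### 2.1 Notation and Key Definitions

All variables take finitely many values. The response $T$ has $K\ge2$ classes. The predictors form a vector $\boldsymbol X$, whose values $x$ are called *configurations*. We fix *candidates* $\boldsymbol M_1,\dots,\boldsymbol M_N$, each a subset of the predictors.

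A set $\boldsymbol M$ is a *Markov blanket* of $T$ if $T\perp(\boldsymbol X\setminus\boldsymbol M)\mid\boldsymbol M$. It is a *Markov boundary* if no proper subset of it is a Markov blanket.

For a distribution $P$ and a configuration $x$ in the support of its marginal $P_{\boldsymbol X}$, write

$$p_x=P(T=\cdot\mid \boldsymbol X=x),\qquad p_{j,x}=P(T=\cdot\mid \boldsymbol M_j=x_{\boldsymbol M_j}).$$

We call $p_x$ the *posterior*. Logarithms are natural. Total variation distance, Kullback–Leibler divergence and squared Hellinger distance are denoted by $\mathrm{TV}$, $\mathrm{KL}$ and $H^2(p,q)=\sum_t(\sqrt{p(t)}-\sqrt{q(t)})^2$. We write $P^s\varphi$ for the expectation of $\varphi$ under $s$ independent observations from $P$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Definition 1** ***Deficiency:*** *The deficiency of $\boldsymbol M_j$ is*

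$$\varepsilon_j(P)=I(T;\boldsymbol X\mid\boldsymbol M_j)=\mathbb E\,\mathrm{KL}(p_{\boldsymbol X}\,\|\,p_{j,\boldsymbol X}).$$

*The total deficiency is $\varepsilon(P)=\sum_j\varepsilon_j(P)$.*

The deficiency is the increase in optimal logarithmic loss caused by using only $\boldsymbol M_j$. It vanishes exactly when $\boldsymbol M_j$ is a Markov blanket.

**Definition 2** ***Valid test:*** *Let $\mathcal Q$ be the class of distributions in which all candidates are Markov blankets. Fix $\alpha\in(0,1)$. A possibly randomized test $\varphi$ on $s$ observations is valid if $Q^s\varphi\le\alpha$ for all $Q\in\mathcal Q$. The best power at $P$ is $\beta_s(P)=\sup\{P^s\varphi:\varphi\text{ valid}\}$.*

**Definition 3** ***Regularity:*** *$P$ is $b$-regular if $p_x(t)\ge b$ for every class $t$ and every $x$ in the support of $P_{\boldsymbol X}$.*

Regularity places no restriction on the distribution of the predictors.

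### 2.2 Structure of Intrinsic Multiplicity

**Definition 4** ***Components:*** *Two configurations are linked if they agree on at least one candidate. The components of a set of configurations are the connected components of the graph that links define on that set.*

The next lemma is a known characterization (see Section 3), restated in our notation.

**Lemma 1** *$Q\in\mathcal Q$ if and only if the posterior of $Q$ is constant on each component of the support of $Q_{\boldsymbol X}$.*

The class $\mathcal Q$ does not require the candidates to be minimal. The following lemma shows that little depends on this choice.

**Lemma 2** *Suppose that the candidates are non-empty and none contains another. Let $Q\in\mathcal Q$, and suppose that each predictor has two values of $Q$-probability zero. Then $Q$ is a limit of distributions whose Markov boundaries are exactly $\boldsymbol M_1,\dots,\boldsymbol M_N$.*

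Every member of $\mathcal Q$ that we construct from $P$ uses only configurations in the support of $P_{\boldsymbol X}$. Hence, if $P$ leaves two values of each predictor unused, our upper bounds on power and distance extend by continuity to the narrower hypothesis that the candidates are exactly the Markov boundaries.

## 3. Prior Work on Exact and Approximate Multiplicity

Table 1 lists the closest results known to us.

| Work | Subject | Conclusion |
|---|---|---|
| Csiszár and Körner (2011); Lemeire (2007); Fink (2011); Peters (2015) | Exact information equivalence, or double Markovity | Characterization by components of the support |
| Statnikov et al. (2013); Wang and Wang (2020) | Finding boundaries and deciding uniqueness | Algorithms that apply tests one at a time |
| Kenig (2025) | Approximate intersection property | No linear approximate version, even for positive distributions |
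| Tran (2026) | Recovering all boundaries of a deterministic response | Minimax rates governed by rare configurations |
| Canonne et al. (2018); Shah and Peters (2020) | Testing one conditional independence | Rates that depend on domain sizes; impossibility for continuous conditioning variables |

*Table 1: Earlier results on multiplicity and on the tests used to establish it.*

Small deficiency of two candidates is also the redundancy assumption of multi-view learning (Sridharan and Kakade, 2008), where it is used to bound prediction error. We know of no earlier determination of the power of a joint test, or of the distance to $\mathcal Q$, in terms of the deficiencies.

The baseline for our results is the following standard consequence of the two-point method.

**Theorem 1** *Suppose that the test $\varphi_j$ rejects with probability at most $\alpha_j$ whenever $\boldsymbol M_j$ is a Markov blanket. Then, for every $P$,*

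$$P^s\varphi_j\le\Big(\sqrt{\alpha_j}+\sqrt{s\,\varepsilon_j(P)}\Big)^2.$$

*If $\sum_j\alpha_j\le\alpha$, then rejecting at least one candidate with probability $\beta>\alpha$ requires $s\ge(\sqrt\beta-\sqrt\alpha)^2/\varepsilon(P)$.*

This covers the Independence criterion of TIE\* whenever its test has the nominal level. It covers the Predictivity criterion under the corresponding calibration.

Our proofs borrow several tools:

- the second-moment method for mixtures (Ingster and Suslina, 2003);
- random projection (Johnson and Lindenstrauss, 1984);
- random partitions of small diameter (Charikar et al., 1998);
- correlated sampling (Broder, 1997; Kleinberg and Tardos, 2002; Angel and Spinka, 2019).

Lower bounds obtained by deleting rare configurations also appear in Tran (2026). Permuting within strata is a classical way to obtain exact tests (Lehmann and Romano, 2005).

## 4. Joint Verification of Multiple Markov Boundaries

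### 4.1 Pseudo-Code and Trace

Lemma 1 suggests the test in Figure 1. It can be applied to the output of TIE\*, using observations that were held out from the search.

> **Component permutation test**
>
> *Inputs:* observations $(x_i,t_i)_{i\le s}$, the candidates, a statistic $W$, and a level $\alpha$.
>
> 1. Find the components of the set of observed configurations.
> 2. Consider all permutations of the labels that move labels only within components.
> 3. Compute the fraction of these permutations for which $W$ is at least its observed value.
> 4. Reject the joint claim if this fraction is at most $\alpha$.

*Figure 1: A test of the hypothesis that all candidates are Markov blankets.*

**Example 1** *Let $m\ge3$, and let $U$ be uniform on $\{1,\dots,m\}$. The predictors are two roundings, $X_1=\lceil U/2\rceil$ and $X_2=\lfloor U/2\rfloor$, so that $U=X_1+X_2$. The candidates are $\{X_1\}$ and $\{X_2\}$. For a small $a>0$, the response is binary with*

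$$P(T=1\mid U=u)=\tfrac12+a\,h(u),\qquad h(u)=\cos\frac{\pi(u-1/2)}{m}.$$

Each predictor confuses only adjacent values of $U$, whose posteriors differ by $O(a/m)$. The total deficiency is about $\pi^2a^2/(2m^2)$, so separate tests need order $m^2/a^2$ observations.

Now trace the joint test with $W=\sum_i h(U_i)T_i$. The links form a path through $1,\dots,m$. After about $m\log m$ observations every value of $U$ has appeared, and step 1 finds one component. Step 3 then compares $W$ with its distribution under all permutations, which reveals the trend once $s$ is of order $1/a^2$. Balancing these two requirements gives the cube root.

The weak marginal association in this example is inessential. One can give probability $1/2$ to an extra configuration that has new values of both predictors and a very different posterior. Both candidates are then strongly predictive, the deficiency is halved, and the test can be run on the remaining observations.

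### 4.2 Correctness and Complexity

**Theorem 2** *The component permutation test is valid for every statistic $W$ and every sample size.*

Step 1 takes expected time $O(s\sum_j|\boldsymbol M_j|)$ by hashing and graph search. As usual, step 3 may use the identity together with independently drawn permutations, without loss of validity. For a statistic that is linear in the labels, each permutation costs $O(s)$.

### 4.3 The Best Attainable Power

Define

$$\theta(s,\varepsilon)=\frac2\pi\cdot\frac{s^{3/2}\varepsilon^{1/2}}{\log s}.$$

Our first bound needs no regularity.

**Theorem 3** *There is a universal sequence $\gamma_s\to0$ such that, for all finite domains, all candidates, all $P$ and all $s\ge2$,*

$$\beta_s(P)\le\alpha+\theta(s,\varepsilon(P))+\gamma_s.$$

For regular distributions the answer is exact.

**Theorem 4** *Fix $b\in(0,1/2)$, and suppose that $\theta(s,\varepsilon_s)\to\theta\in(0,\infty)$. Then*

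$$\lim_{s\to\infty}\ \sup\big\{\beta_s(P):P\text{ is }b\text{-regular},\ \varepsilon(P)\le\varepsilon_s\big\}=\Phi(\theta-z_\alpha).$$

*The supremum also ranges over all finite domains and all families of candidates. The component permutation test attains the limit in Example 1 with $m=\lfloor s/\log s\rfloor$.*

Fix $\beta\in(\alpha,1)$. Let $s^*(\varepsilon)$ be the least $s$ such that $\beta_s(P)\ge\beta$ for some $P$ with $\varepsilon(P)\le\varepsilon$. Define $s_b^*(\varepsilon)$ in the same way, with $P$ required to be $b$-regular.

**Corollary 1** *For fixed $b\in(0,1/2)$, as $\varepsilon\to0$,*

$$s_b^*(\varepsilon)\sim\Big(\frac{\pi(z_\alpha+z_{1-\beta})}{6}\Big)^{2/3}\varepsilon^{-1/3}\log^{2/3}\frac1\varepsilon,\qquad s^*(\varepsilon)=\Theta\Big(\varepsilon^{-1/3}\log^{2/3}\frac1\varepsilon\Big).$$

The score $h$ in Example 1 need not be supplied. Once all $m$ configurations have appeared, $h$ is, up to sign and scale, the second Laplacian eigenvector of their graph of links (Fiedler, 1973). The proof of Theorem 4 shows that the two-sided test with this score has limiting power $\Phi(\theta-z_{\alpha/2})+\Phi(-\theta-z_{\alpha/2})$.

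## 5. Distance from Apparent to Intrinsic Multiplicity

For one candidate, replacing $p_x$ by $p_{1,x}$ gives a member of $\mathcal Q$ within distance $\sqrt{\varepsilon/2}$, by Pinsker's inequality. For several candidates these replacements conflict, and the support may have to change.

**Theorem 5** *(i) For all candidates and every $P$,*

$$\inf_{Q\in\mathcal Q}\mathrm{TV}(P,Q)\le3\big(K\varepsilon(P)\big)^{1/4}.$$

*(ii) Let $K,N\ge2$, and let $\varepsilon_1,\dots,\varepsilon_N\ge0$ have sum $\varepsilon>0$. For the candidates $\{X_1\},\dots,\{X_N\}$, there is a distribution $P$ with $\varepsilon_j(P)\le\varepsilon_j$ for all $j$ and*

$$\inf_{Q\in\mathcal Q}\mathrm{TV}(P,Q)\ge\tfrac1{400}\min\{1,(K\varepsilon)^{1/4}\}.$$

Suppose that each of $N$ candidates is verified to tolerance $\varepsilon_0$. Theorem 5 says that this guarantees vanishing distance to $\mathcal Q$ exactly when $KN\varepsilon_0\to0$. Part (ii) allows $\varepsilon_1=0$, so it does not help to know that the first boundary found is exact.

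## 6. Discussion

### 6.1 Main Findings

A list of Markov boundaries can be refuted as a whole with roughly the cube root of the data needed to refute any entry. No larger gain is possible. Among regular distributions, two roundings of a single measurement are asymptotically extremal, so additional candidates, classes or predictors do not improve even the constant.

### 6.2 Key Principle of the Lower Bound

Theorem 3 does not follow by comparing $P$ with one nearby member of $\mathcal Q$. By Theorem 5, there may be no nearby member when $K$ is of order $1/\varepsilon$.

The proof instead deletes a random set of configurations so as to disconnect the support. A cut of probability slightly below $(\log s)/s$ can be concealed if it has many possible locations. Where no such cuts are available, the support is well enough connected to satisfy a Poincaré inequality, and the posterior varies little. The first fact produces the logarithm in $\theta$, and the second produces $\pi$.

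### 6.3 Limitations and Open Problems

Corollary 1 gives the earliest sample size at which refutation is possible. Its lower bound holds for every distribution, but many distributions require far more observations. The test of Figure 1 has no power when no two observations are linked, so it is best suited to small candidates with discrete variables. We have not evaluated it on real data.

Without regularity we have determined the order of $s^*$, but not its leading constant. We also do not know the optimal constant in Theorem 5.

## Appendix A. Proofs of Theorems and Lemmas

We use the following standard facts.

- $\mathrm{TV}\le H$, $H^2\le\mathrm{KL}$, and $H^2(P^s,Q^s)\le sH^2(P,Q)$.
- Conditioning a distribution on an event of probability $1-\gamma$ moves its $s$-fold product by at most $s\gamma$ in total variation.
- $\Pr\{\chi_d^2\le(1-\eta)d\}\le e^{-d\eta^2/4}$ (Laurent and Massart, 2000).
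- Wirtinger's inequality: an absolutely continuous $v$ on $[0,1]$ with mean $\bar v$ satisfies $\int(v-\bar v)^2\le\pi^{-2}\int(v')^2$.

We also use that any reals $a_0,\dots,a_N$ satisfy

$$\Big(\max_j a_j-\min_j a_j\Big)^2\le2\sum_{j\ge1}(a_j-a_0)^2.\tag{1}$$

### A.1 Elementary Results

**Proof of Lemma 1.** The set $\boldsymbol M_j$ is a Markov blanket exactly when any two configurations in the support that agree on $\boldsymbol M_j$ have the same posterior. This holds for all $j$ exactly when the posterior is constant along links. ∎

**Proof of Lemma 2.** Call the unused values 0 and 1. Let $Q_0$ be uniform on the following labelled configurations. The all-zero configuration has class 1. For every set $\boldsymbol Z$ that contains no candidate, the configuration $x^{\boldsymbol Z}$ that is 0 on $\boldsymbol Z$ and 1 elsewhere has class 2.

Consider $(1-\gamma)Q+\gamma Q_0$ for $0<\gamma<1$. No link joins its two parts, and the all-zero configuration is linked to no $x^{\boldsymbol Z}$. By Lemma 1, every candidate is a Markov blanket.

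If $\boldsymbol Z$ contains no candidate, then $x^{\boldsymbol Z}$ and the all-zero configuration agree on $\boldsymbol Z$ and have different posteriors. Hence $\boldsymbol Z$ is not a Markov blanket. Let $\gamma\to0$. ∎

**Proof of Theorem 1.** In $Q_j(x,t)=P_{\boldsymbol X}(x)p_{j,x}(t)$, the set $\boldsymbol M_j$ is a Markov blanket, and $\mathrm{KL}(P^s\|Q_j^s)=s\varepsilon_j(P)$. Data processing for $H$ gives

$$\sqrt{P^s\varphi_j}\le\sqrt{\alpha_j}+\sqrt{s\varepsilon_j(P)}.$$

By Minkowski's inequality, $\sum_jP^s\varphi_j\le(\sqrt\alpha+\sqrt{s\varepsilon(P)})^2$. A union bound completes the proof. ∎

**Proof of Theorem 2.** Let $Q\in\mathcal Q$, and condition on the observed configurations. Each observed component lies in one component of the support. By Lemma 1, the labels are independent and are identically distributed within each observed component. Their joint law is therefore invariant under the permutation group of step 2. Given its orbit, the label vector is uniform on that orbit, so step 4 rejects with probability at most $\alpha$. ∎

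### A.2 Concealed Cuts

The next lemma is the main step. Each $o(1)$ in its statement and proof is bounded by a function of $s$ alone.

**Lemma 3** *Let $\nu$ be a distribution on configurations. Let $F,F_1,\dots,F_N$ map its support into a Euclidean space, with $F_j(x)$ depending only on $x_{\boldsymbol M_j}$. Put $e(x)=\sum_j\|F(x)-F_j(x)\|^2$, and suppose that $\mathbb E_\nu e\le\mathcal E$, where $\mathcal E>0$.*

*For every $[0,1]$-valued function $\psi$ of $s$ configurations, there is a distribution $\mu$ with $\operatorname{supp}\mu\subseteq\operatorname{supp}\nu$ and the following properties. Here $\bar F(x)$ is the $\mu$-average of $F$ over the component of $x$ in $\operatorname{supp}\mu$.*

*(a) $\mu^s\psi\ge\nu^s\psi-o(1)$.*

*(b) $\mathbb E_\mu\|F-\bar F\|^2\le(2/\pi^2+o(1))\,(s/\log s)^2\,\mathcal E$.*

*(c) $\|F-\bar F\|^2\le(2+o(1))\,(s/\log s)^2\,\mathcal E$ throughout $\operatorname{supp}\mu$.*

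**Proof.** The lemma is asymptotic, and we take $s$ larger than an absolute constant. Set

$$\ell=\log s,\qquad\eta=\ell^{-1/2},\qquad w=(1-\eta)\ell/s,\qquad d=\lceil\ell^3\rceil.$$

*Step 1: reducing the support.* Let $\nu'$ be $\nu$ conditioned on $e\le s^{3/2}\mathcal E$. This event has probability at least $1-s^{-3/2}$. Hence $(\nu')^s\psi\ge\nu^s\psi-s^{-1/2}$. Also $\mathbb E_{\nu'}e\le\mathcal E$.

Let $\lambda$ be the empirical distribution of $s^3$ independent draws from $\nu'$. Sampling $s$ of these draws with replacement repeats an index with probability at most $1/(2s)$. Thus the expectation of $\lambda^s\psi$ is at least $(\nu')^s\psi-1/(2s)$.

The variance of $\mathbb E_\lambda e$ is at most $s^{-3/2}\mathcal E^2$. By Chebyshev's inequality, $\mathbb E_\lambda e\le(1+\eta)\mathcal E$ with probability $1-o(1)$. We can therefore fix $\lambda$ with

$$|\operatorname{supp}\lambda|\le s^3,\qquad\mathbb E_\lambda e\le(1+\eta)\mathcal E,\qquad\lambda^s\psi\ge\nu^s\psi-o(1).$$

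From now on all configurations lie in $\operatorname{supp}\lambda$.

*Step 2: reducing the dimension.* Let $G$ be a matrix with $d$ rows and independent $N(0,1/d)$ entries. Except with probability at most $s^6e^{-\ell^2/4}$,

$$\|GF(x)-GF(x')\|^2\ge(1-\eta)\|F(x)-F(x')\|^2\quad\text{for all }x,x'.\tag{2}$$

By Markov's inequality, with probability at least $\eta/(1+\eta)$,

$$\mathbb E_\lambda\sum_j\|GF-GF_j\|^2\le(1+\eta)^2\mathcal E.$$

For large $s$ we can fix $G$ with both properties.

For $k\le d$, let $I_x^k$ be the smallest closed interval that contains the $k$th coordinates of $GF(x),GF_1(x),\dots,GF_N(x)$. Linked configurations share a value of some $F_j$, so their intervals intersect. Put $\sigma_k^2=\mathbb E_\lambda|I_x^k|^2$. By (1),

$$\sum_k\sigma_k^2\le2(1+\eta)^2\mathcal E.\tag{3}$$

If $\sigma_k=0$, the $k$th coordinate of $GF$ is already constant along links. We omit such coordinates below.

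*Step 3: choosing the cuts.* For a level $t\in\mathbb R$, put $c_k(t)=\lambda\{x:t\in I_x^k\}$. Call $t$ *thin* for coordinate $k$ if $c_k(t)\le w$, and *thick* otherwise.

Divide the $k$th axis into blocks of length $\delta_k=\eta\sigma_k/w$. Call a block *cuttable* if its thin levels have Lebesgue measure at least $\eta\delta_k$. In each cuttable block $B$ of each axis, independently choose a uniform thin level $\tau_B$. Only finitely many blocks meet any of the intervals.

Call $I_x^k$ *short* if $|I_x^k|\le\ell^7\sigma_k$. For a block $B$ on axis $k$, let $C_B$ be the set of $x$ whose interval $I_x^k$ is short and contains $\tau_B$. Define $D_B$ in the same way for intervals that are not short. Put $C=\bigcup_BC_B$ and $D=\bigcup_BD_B$. Since $\tau_B$ is thin, $\lambda(C_B)\le w$.

The expected number of chosen levels of axis $k$ that fall in $I_x^k$ is at most

$$\frac{|I_x^k|}{\eta\delta_k}=\frac{w|I_x^k|}{\eta^2\sigma_k}.$$

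Put $\kappa=dw/\eta^2\le2\ell^5/s$. We have $\mathbb E_\lambda|I_x^k|\le\sigma_k$, and intervals that are not short contribute at most $\sigma_k/\ell^7$ to this mean. Summing over the axes gives

$$\mathbb E\lambda(C)\le\kappa,\qquad\mathbb E\lambda(D)\le\kappa/\ell^7,\qquad\sum_B\Pr(x\in C_B)\le\kappa\ell^7\ \text{ for every }x.\tag{4}$$

So the event $\mathcal G=\{\lambda(C)\le\ell^6/s,\ \lambda(D)\le1/(\ell s)\}$ has probability at least $1-4/\ell$.

*Step 4: the cuts cannot be detected.* Let $\lambda_C$ be $\lambda$ conditioned on the complement of $C$. Averaging over the cuts, define a function of $s$ configurations by

$$Z=\mathbb E\Big[\mathbf 1_{\mathcal G}\,\frac{d\lambda_C^s}{d\lambda^s}\Big].$$

Then $\lambda^sZ=\Pr(\mathcal G)=1-o(1)$. Let $(C',\mathcal G')$ be an independent copy of $(C,\mathcal G)$, and put $s'=s/(1-\ell^6/s)^2$. We have

$$\lambda^s(Z^2)=\mathbb E\left[\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}\Big(1+\frac{\lambda(C\cap C')-\lambda(C)\lambda(C')}{(1-\lambda(C))(1-\lambda(C'))}\Big)^{s}\right]\le\mathbb E\big[\mathbf 1_{\mathcal G'}\exp(s'\lambda(C\cap C'))\big].$$

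Fix an outcome in $\mathcal G'$. Then $\lambda(C\cap C')\le\sum_B\lambda(C_B\cap C')$, and the summands are independent and at most $w$. For $0\le y\le s'w$ we have $e^y\le1+ye^{s'w}$. Together with (4), this gives

$$\mathbb E\big[\exp(s'\lambda(C\cap C'))\mid C'\big]\le\exp\big(s'e^{s'w}\lambda(C')\,\kappa\ell^7\big).$$

Since $e^{s'w}=(1+o(1))s^{1-\eta}$, the exponent on the right is $O(\ell^{18}e^{-\sqrt\ell})=o(1)$. Hence $\lambda^s[(Z-1)^2]=o(1)$, and

$$\mathbb E[\mathbf 1_{\mathcal G}\,\lambda_C^s\psi]=\lambda^s(Z\psi)\ge\lambda^s\psi-o(1).$$

Fix cuts in $\mathcal G$ for which $\lambda_C^s\psi\ge\lambda^s\psi-o(1)$. Let $\mu$ be $\lambda$ conditioned on the complement of $C\cup D$. Since $s\lambda(D)\le1/\ell$, property (a) follows. Also $\mu\le(1+o(1))\lambda$ pointwise.

*Step 5: the remaining segments are short.* Fix an axis and drop the index $k$. The chosen levels divide the axis into open *segments*. These are bounded, because all distant blocks are cuttable. If $x\in\operatorname{supp}\mu$, then $I_x$ contains no chosen level and so lies in one segment $S(x)$. Linked configurations have intersecting intervals, so $S(x)$ is constant on components.

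Let $A$ be the set of thick levels. Its measure is at most $w^{-1}\int c\le\sigma/w$. A segment consists of parts of two cuttable blocks and the uncuttable blocks between them. In an uncuttable block, the measure of the thin levels is at most $2\eta$ times that of the thick levels. Therefore every segment $S$ satisfies

$$|S\setminus A|\le2\delta+2\eta\sigma/w=4\eta\sigma/w,\qquad|S|\le(1+4\eta)\sigma/w.\tag{5}$$

Sum the squares of the second bound over the axes, and apply (2) and (3). For $x,x'$ in one component this gives $\|F(x)-F(x')\|^2\le(2+o(1))\mathcal E/w^2$, which implies (c).

*Step 6: the variance bound.* Continue with a fixed axis. Draw $x$ from $\lambda$, and then draw $Y$ uniformly from $I_x$. The law of $Y$ consists of finitely many atoms and a step-function density $\rho$. With sums over intervals of positive length, write

$$\rho(t)=\sum_x\lambda(x)\frac{\mathbf 1\{t\in I_x\}}{|I_x|},\qquad\omega(t)=\sum_x\lambda(x)|I_x|\,\mathbf 1\{t\in I_x\}.$$

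Then $\int\omega=\sigma^2$. By Cauchy–Schwarz, $c^2\le\rho\omega$ almost everywhere. Hence $\rho>0$ almost everywhere on $A$, and $\int_A1/\rho\le\sigma^2/w^2$.

Put $g(t)=|A\cap(-\infty,t]|$, and let $y$ be the quantile function of $Y$. A jump of $y$ skips only an interval on which $\rho=0$, and $g$ is constant on such an interval. So $v=g\circ y$ is continuous and piecewise linear. Its derivative is $1/\rho(y)$ where $y$ moves through $A$, and zero elsewhere. By Wirtinger's inequality,

$$\operatorname{Var}g(Y)\le\frac1{\pi^2}\int_0^1(v')^2=\frac1{\pi^2}\int_A\frac{dt}{\rho(t)}\le\frac{\sigma^2}{\pi^2w^2}.\tag{6}$$

Let $f$ be the current coordinate of $GF$. Choose a point $t_S$ in each segment, and put $z_S=t_S-g(t_S)+\mathbb Eg(Y)$. By (5), the function $t-g(t)$ varies by at most $4\eta\sigma/w$ on a segment. So whenever $x\in\operatorname{supp}\mu$,

$$|f(x)-z_{S(x)}|\le|I_x|+|g(Y)-\mathbb Eg(Y)|+4\eta\sigma/w.$$

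Minkowski's inequality, (6) and $\mu\le(1+o(1))\lambda$ now give

$$\mathbb E_\mu\big(f(x)-z_{S(x)}\big)^2\le(1+o(1))\Big(\sigma+\frac{\sigma}{\pi w}+\frac{4\eta\sigma}{w}\Big)^2=(1+o(1))\frac{\sigma^2}{\pi^2w^2}.$$

The value $z_{S(x)}$ is constant on components, so replacing it by the component average of $f$ can only decrease the left side. Summing over the axes and using (3),

$$\mathbb E_\mu\|GF-G\bar F\|^2\le(2+o(1))\frac{\mathcal E}{\pi^2w^2}.$$

The variance within a component is half the mean squared distance between two independent points of it. By (2), removing $G$ therefore costs a factor of at most $1/(1-\eta)$. This proves (b). ∎

### A.3 Bounds on Power

**Proof of Theorem 3.** Write $\varepsilon=\varepsilon(P)$ and $\theta=\theta(s,\varepsilon)$. The claim is trivial if $\varepsilon=0$ or $\theta\ge1$, and for bounded $s$ we may take $\gamma_s=1$.

Let $\varphi$ be valid. Let $\psi(x_1,\dots,x_s)$ be its rejection probability when the labels are drawn independently from $p_{x_1},\dots,p_{x_s}$. Apply Lemma 3 with

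$$\nu=P_{\boldsymbol X},\qquad F(x)=\sqrt{p_x},\qquad F_j(x)=\sqrt{p_{j,x}},\qquad\mathcal E=\varepsilon.$$

Its hypothesis holds because $H^2\le\mathrm{KL}$.

Define a posterior $q_x$ by $\sqrt{q_x}=\bar F(x)/\|\bar F(x)\|$. Put $\tilde P(x,t)=\mu(x)p_x(t)$ and $Q(x,t)=\mu(x)q_x(t)$. Lemma 1 gives $Q\in\mathcal Q$, and (a) gives $P^s\varphi\le\tilde P^s\varphi+o(1)$. Since $\|F\|=1$, averaging within components yields

$$H^2(\tilde P,Q)=2\,\mathbb E_\mu(1-\|\bar F\|),\qquad\mathbb E_\mu\|F-\bar F\|^2=\mathbb E_\mu(1-\|\bar F\|^2).\tag{7}$$

As $\|\bar F\|\le1$, the first quantity is at most twice the second. By (b), $sH^2(\tilde P,Q)\le(1+o(1))\theta^2$. Therefore

$$\tilde P^s\varphi\le\alpha+\mathrm{TV}(\tilde P^s,Q^s)\le\alpha+\theta+o(1).\qquad∎$$

**Proof of Theorem 4.** *Upper bound.* Take any sequence of $b$-regular distributions $P$ with $\varepsilon(P)\le\varepsilon_s$, and any valid tests $\varphi$.

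Put $L(x)=\sum_j\mathrm{KL}(p_x\|p_{j,x})$, and let $\nu$ be $P_{\boldsymbol X}$ conditioned on $L\le s^{3/2}\varepsilon_s$. This changes the power by at most $s^{-1/2}$, and $\mathbb E_\nu L\le\varepsilon_s$.

We have $s^{3/2}\varepsilon_s\to0$, and all entries of $p_x$ and $p_{j,x}$ are at least $b$. By Pinsker's inequality, the ratios $p_x(t)/p_{j,x}(t)$ tend to 1 uniformly on $\operatorname{supp}\nu$. Since $(r\log r-r+1)/(\sqrt r-1)^2\to2$ as $r\to1$, it follows that, uniformly there,

$$H^2(p_x,p_{j,x})=(\tfrac12+o(1))\,\mathrm{KL}(p_x\|p_{j,x}).$$

Repeat the preceding construction with this $\nu$, the same $F$ and $F_j$, and $\mathcal E=(\frac12+o(1))\varepsilon_s$. By (c), $\|F-\bar F\|=O(s^{-1/2})$ uniformly. Thus $\|\bar F\|\to1$ uniformly, and the two quantities in (7) agree up to a factor $1+o(1)$. By (b),

$$4sH^2(\tilde P,Q)\le\theta^2+o(1).$$

It suffices to consider subsequences on which $4sH^2(\tilde P,Q)\to\sigma^2$, where $0\le\sigma\le\theta$. If $\sigma=0$, then $\mathrm{TV}(\tilde P^s,Q^s)\to0$ and the limiting power is at most $\alpha$. Suppose that $\sigma>0$.

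By regularity, $\xi(x,t)=\log(p_x(t)/q_x(t))$ tends to zero uniformly. Expand the identities

$$H^2(\tilde P,Q)=\mathbb E_Q(e^{\xi/2}-1)^2,\qquad\mathbb E_Qe^{\xi}=\mathbb E_{\tilde P}e^{-\xi}=1.$$

They show that $s\,\mathbb E\xi^2\to\sigma^2$ under both distributions, that $s\,\mathbb E_Q\xi\to-\sigma^2/2$, and that $s\,\mathbb E_{\tilde P}\xi\to\sigma^2/2$. By Lindeberg's theorem, the log-likelihood ratio $\Lambda=\sum_{i\le s}\xi_i$ converges in law to $N(-\sigma^2/2,\sigma^2)$ under $Q^s$, and to $N(\sigma^2/2,\sigma^2)$ under $\tilde P^s$.

Put $c=\sigma z_\alpha-\sigma^2/2$. Integrating $(\mathbf 1\{\Lambda>c\}-\varphi)(e^\Lambda-e^c)\ge0$ against $Q^s$ gives

$$\tilde P^s\varphi\le\tilde P^s(\Lambda>c)+e^c\big(\alpha-Q^s(\Lambda>c)\big)\longrightarrow\Phi(\sigma-z_\alpha)\le\Phi(\theta-z_\alpha).$$

*Attainment.* Use Example 1 with $m=\lfloor s/\log s\rfloor$ and $a\to0$. This distribution is $b$-regular for large $s$. The score satisfies $\mathbb Eh(U)=0$, $\mathbb Eh(U)^2=1/2$, and

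$$\sum_{u<m}\big(h(u+1)-h(u)\big)^2=2m\sin^2\frac{\pi}{2m}\sim\frac{\pi^2}{2m}.$$

Each adjacent pair of values is merged by exactly one predictor. If their success probabilities differ by $\Delta$, each has divergence $(1+o(1))\Delta^2/2$ from their average, uniformly over pairs. Hence $\varepsilon(P)\sim\pi^2a^2/(2m^2)$. We can therefore choose $a$ so that $\varepsilon(P)\le\varepsilon_s$ and $a\sqrt{2s}\to\theta$.

Some value of $U$ is unobserved with probability at most $me^{-s/m}\le1/\log s$. Otherwise there is one component, and the test uses all permutations. Write $h_i=h(U_i)$, and denote sample means by bars. The standardized statistic is

$$W^*=\frac{W-s\bar h\bar T}{V},\qquad V^2=\frac1{s-1}\sum_i(h_i-\bar h)^2\sum_i(T_i-\bar T)^2,$$

and $V^2/s\to1/8$ in probability.

For two uniformly bounded arrays whose empirical variances stay bounded away from zero, the permutation law of their standardized inner product converges to $N(0,1)$ (Hoeffding, 1951). So the critical value of $W^*$ converges in probability to $z_\alpha$.

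Under $P^s$,

$$W-s\bar h\bar T=\sum_ih_i(T_i-\tfrac12)-s\bar h(\bar T-\tfrac12).$$

The last term is bounded in probability. The summands are independent and bounded, with mean $a/2$ and second moment $1/8$. Thus $W^*$ converges in law to $N(\theta,1)$, and the power converges to $\Phi(\theta-z_\alpha)$. ∎

**Proof of Corollary 1.** For fixed $\theta>0$, take

$$s=\big\lfloor(\pi\theta/6)^{2/3}\varepsilon^{-1/3}\log^{2/3}(1/\varepsilon)\big\rfloor.$$

Then $\log s\sim\frac13\log(1/\varepsilon)$, so $\theta(s,\varepsilon)\to\theta$. By Theorem 4, the best power over regular distributions is eventually below $\beta$ if $\theta<z_\alpha+z_{1-\beta}$, and eventually above $\beta$ if $\theta>z_\alpha+z_{1-\beta}$. By Theorem 3, the best power over all distributions is eventually below $\beta$ if $\theta<\beta-\alpha$. Both claims follow, because $\beta_s(P)$ is non-decreasing in $s$ and $s^*\le s_b^*$. ∎

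### A.4 Bounds on Distance

**Proof of Theorem 5(i).** Write $\varepsilon=\varepsilon(P)$. We may assume that $0<3(K\varepsilon)^{1/4}<1$. Then $\sqrt{K/\varepsilon}>18$, so there is an integer $R$ between $\frac18\sqrt{K/\varepsilon}$ and $\frac14\sqrt{K/\varepsilon}$.

Each candidate will simulate $R$ labels from its own posterior, using shared randomness. Let $(Z_i,V_i)_{i\ge1}$ be independent and uniform on $\{1,\dots,K\}^R\times[0,1]$. For a distribution $r$ on label strings, let $Z(r)$ be $Z_i$ at the first index with $V_i<r(Z_i)$. Then $Z(r)$ has law $r$.

Fix $x$ in the support. Let $r_0=p_x^R$ and $r_j=p_{j,x}^R$ be the product distributions, and let $r^+$ and $r^-$ be their pointwise maximum and minimum. The first index accepted for some $r_j$ is accepted for all of them with probability $\sum r^-/\sum r^+$.

We have $r^+-r^-\le2\sqrt{r^+}(\sqrt{r^+}-\sqrt{r^-})$ and $\sum r^+\ge1$. By Cauchy–Schwarz and (1), the strings $Z(r_0),\dots,Z(r_N)$ fail to coincide with probability at most

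$$\frac{\sum(r^+-r^-)}{\sum r^+}\le\Big(8\sum_jH^2(r_0,r_j)\Big)^{1/2}\le\Big(8R\sum_j\mathrm{KL}(p_x\|p_{j,x})\Big)^{1/2}.$$

Let $C$ be the set of configurations for which they fail to coincide. Jensen's inequality gives $\mathbb EP_{\boldsymbol X}(C)\le\sqrt{8R\varepsilon}$. Let $q_x$ be the empirical class distribution of the string $Z(p_x^R)$. Then

$$\mathbb E\,\mathrm{TV}(p_x,q_x)\le\tfrac12\sum_t\sqrt{p_x(t)/R}\le\tfrac12\sqrt{K/R}.$$

By the choice of $R$, some outcome of the shared randomness satisfies

$$P_{\boldsymbol X}(C)+\sum_xP_{\boldsymbol X}(x)\,\mathrm{TV}(p_x,q_x)\le2\sqrt2\,(K\varepsilon)^{1/4}<1.$$

Let $Q$ be the distribution $P_{\boldsymbol X}(x)q_x(t)$ conditioned on $x\notin C$. The displayed sum bounds $\mathrm{TV}(P,Q)$. Outside $C$, the posterior $q_x$ is determined by $Z(p_{j,x}^R)$, and hence by $x_{\boldsymbol M_j}$, for every $j$. So $Q\in\mathcal Q$. ∎

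**Proof of Theorem 5(ii).** *Construction.* Put

$$d=\lfloor K/2\rfloor,\qquad\gamma=\min\{\sqrt{d\varepsilon},1/16\},\qquad m=\lfloor\gamma^{-1/2}\rfloor\ge4.$$

Draw three independent variables: $U$ uniform on the grid $\{0,\dots,m-1\}^d$, a direction $A$ uniform on $\{1,\dots,d\}$, and an index $J$ with $\Pr(J=0)=1/2$ and $\Pr(J=j)=\varepsilon_j/(2\varepsilon)$.

Set $X_j=U+\mathbf e_A$ if $J=j$ and this point lies in the grid. Otherwise set $X_j=U$. Since $N\ge2$, the predictors determine $U$ as their coordinatewise minimum.

The response uses $2d$ classes $(i,\pm)$. It depends only on $U$, through

$$p_u(i,\pm)=\frac{1\pm\gamma u_i}{2d}.$$

Since $\gamma m\le1/4$, bounding KL by the $\chi^2$ divergence gives $\mathrm{KL}(p_u\|p_{u+\mathbf e_i})\le2\gamma^2/d$. The true conditional distribution given $X_j$ has no greater logarithmic loss than the prediction $p_{X_j}$. Therefore

$$\varepsilon_j(P)\le\mathbb E\,\mathrm{KL}(p_U\|p_{X_j})\le\frac{\varepsilon_j}{2\varepsilon}\cdot\frac{2\gamma^2}{d}\le\varepsilon_j.$$

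*Distance.* Let $Q\in\mathcal Q$ have posterior $q$, and put $\tau=\mathrm{TV}(P,Q)$. We show that $\tau\ge\sqrt\gamma/100$. This is clear if $\tau>1/(4m)$, so assume otherwise.

Call a grid point $u$ *missing* if the diagonal configuration $(u,\dots,u)$ is outside $\operatorname{supp}Q_{\boldsymbol X}$. This configuration has $P$-probability at least $1/(2m^d)$.

To a grid edge $\{u,u+\mathbf e_i\}$, associate the $N$ configurations in which one predictor equals $u+\mathbf e_i$ and the others equal $u$. They have total $P$-probability $1/(2dm^d)$. Call the edge *missing* if all of them are outside $\operatorname{supp}Q_{\boldsymbol X}$.

If $n_0$ points and $n_1$ edges are missing, then $dn_0+n_1\le2dm^d\tau$. There are $dm^{d-1}$ axis-parallel grid lines. Each point lies on $d$ of them, and each edge on one. So a fraction of at least $1-2m\tau\ge1/2$ of the lines have nothing missing.

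Each configuration of an edge is linked to the diagonal configurations of both endpoints. By Lemma 1, $q$ is therefore constant on the diagonal configurations of a line with nothing missing. For every real $c$ we have $\sum_{k=0}^{m-1}|k-c|\ge\lfloor m^2/4\rfloor\ge m^2/5$. Hence such a line in direction $i$ satisfies

$$\sum_{u\in\text{line}}\ \sum_\pm\big|p_u(i,\pm)-q_{(u,\dots,u)}(i,\pm)\big|\ge\frac{\gamma m^2}{5d}.$$

Different lines involve different pairs of a configuration and a class. Also, by the triangle inequality, $\sum_xP_{\boldsymbol X}(x)\|p_x-q_x\|_1\le4\tau$, where the sum runs over the common support. Thus

$$4\tau\ge\frac1{2m^d}\cdot\frac{dm^{d-1}}2\cdot\frac{\gamma m^2}{5d}=\frac{\gamma m}{20}.$$

Since $m\ge\frac45\gamma^{-1/2}$, this gives $\tau\ge\sqrt\gamma/100$. Finally, $d\ge K/3$ implies $\sqrt\gamma\ge\frac14\min\{1,(K\varepsilon)^{1/4}\}$. ∎
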